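\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lk}[1]{\|#1\|_{L_{2k}}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\bfseries An Elementary Proof of the Error Bound for Identifying
Linear Dynamical Systems from Multiple Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits least-squares estimation of the Markov parameters of a
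partially observed linear system, stable or unstable, from independent
trajectories of length $T$. Zheng and Li bounded the spectral norm of the error by
applying concentration results for random matrices, block by block, to Toeplitz
data matrices. We give a short proof of their theorem that quotes no random matrix
theory. We bound one moment of the error in a fixed direction, pass to the spectral
norm with a Gaussian test vector, and apply Markov's inequality once. The only
probabilistic computation is that of the moments of a chi-square variable. The
argument needs fewer trajectories than the original theorem, and its error bound is
smaller by a factor of at least $\sqrt{T}$.
\end{abstract}

\section{Introduction}

A model fitted to input/output data is most useful for control design when it comes
with a bound on its error. The classical theory of system
identification~\cite{ljung} describes this error mainly in the large-sample limit,
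while more recent work asks for explicit bounds that hold for a finite
dataset~\cite{dean,matni,ziemann}.

We study such a bound for the linear time-invariant (LTI) system
\begin{equation}\label{eq:dynamics}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+B_ww_t,\\
y_t&=Cx_t+Du_t+D_vv_t,
\end{aligned}
\end{equation}
with hidden state $x_t\in\R^n$, input $u_t\in\R^m$, output $y_t\in\R^p$, process
noise $w_t\in\R^q$ and measurement noise $v_t\in\R^l$. Its Markov parameters can be
learned from one long trajectory if the system is stable~\cite{oymak} or marginally
stable~\cite{simchowitz}. Alternatively, the experiment can be restarted many
times~\cite{tu,sun}. In that setting, Zheng and Li~\cite[Theorem 3.1]{zhengli}
proved an explicit $\mathcal{O}(1/\sqrt N)$ bound, valid for every $A$, for the
ordinary least-squares (OLS) estimator that uses all samples of $N$ trajectories of
length $T$.

Their proof treats the inverse Gram matrix of the inputs and two noise--input
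products separately. The Toeplitz structure makes the entries of the data matrices
dependent, so the products are cut into blocks, and the estimates are joined by
union bounds over $T^2+2T$ events. Two results are quoted from~\cite{dean}. One
bounds a product of Gaussian matrices, and rests on a sub-exponential tail bound and
a covering argument; see also~\cite{matni}. The other bounds the smallest singular
value of a Gaussian matrix, and rests on Gordon's theorem and Gaussian concentration
of measure~\cite[Corollary 5.35]{vershynin}.

The later analyses of this problem that we know of keep the same plan. He, Rojas and
Hjalmarsson~\cite{he} reuse the estimates of~\cite{zhengli} for weighted least
squares. Rui and Dahleh~\cite{rui} study a related estimator for strictly stable
systems, and streamline the treatment of the Toeplitz matrices by splitting them
into submatrices with independent entries. Table~\ref{tab:comparison} lists the
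tools involved. Self-normalized martingale bounds~\cite{ziemann,simpson} offer a
more general approach to regression errors. They still require separate control of
the Gram matrix, and their spectral-norm form uses a covering argument.

\textbf{Contributions:} We prove the theorem of Zheng and Li, with its stated
constants and sample size, without random matrix theorems, coverings or union
bounds. The main point is to apply the error matrix to a single vector. Given the
inputs, the noise terms are then Gaussian vectors, whose scale is controlled by one
inverse chi-square variable. A moment of order about twice the number of regressors
is enough to recover the spectral norm, at the cost of a factor $2$.

The individual devices are known, and our contribution is their combination for this
theorem. Estimating a matrix norm with a random test vector goes back at least to
Dixon~\cite{dixon}. The closest argument is that of Sankar, Spielman and
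Teng~\cite[Section 3]{sst}, who bound the inverse of a Gaussian matrix using a test
vector and the distance from one row to the span of the others; see~\cite{bc} for
pseudo-inverses. Our Proposition~\ref{prop:direction} is a variant of the familiar
comparison between weak and strong moments, whose general form is
in~\cite{latala}. Negative chi-square moments and Markov's inequality are applied to
Gaussian pseudo-inverses in~\cite[Appendix A]{hmt}. Conditioning on the inputs is
customary (e.g.,~\cite{oymak}), and the use of the last column of each input matrix
is taken from~\cite{zhengli}.

\textbf{Organization:} Section~\ref{section:statement} describes the experiment and
the estimator. Section~\ref{section:bound} states the error bound and derives it
from two short propositions, and Section~\ref{section:conclusion} concludes. Both
propositions are proved from first principles in Appendix~\ref{appendix:proofs}.

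\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the
spectral norm of a matrix. For a random scalar, vector or matrix $X$ and $s\ge1$, we
set $\|X\|_{L_s}=(\E\|X\|^s)^{1/s}$. The Gaussian law with mean $\mu$ and covariance
$\Sigma$ is $\mathcal N(\mu,\Sigma)$, and $\chi_r^2$ is the squared norm of an
$\mathcal N(0,I_r)$ vector. Logarithms are natural.

\begin{table}[t]
\centering
\caption{Tools used to bound the error in the Markov parameters with multiple
trajectories}
\label{tab:comparison}
{\footnotesize
\begin{tabular}{l P{3cm} P{4.2cm} P{4.4cm}}
\toprule
Paper & Setting & Inputs & Noise\\
\midrule
This work & OLS, any $A$ & Chi-square moments & Chi-square moments\\
Zheng and Li~\cite{zhengli} & OLS, any $A$ & Gaussian singular value bound &
Gaussian product bound on $T^2+T$ blocks\\
He \emph{et al.}~\cite{he} & Weighted, any $A$ & Quoted from~\cite{zhengli} &
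Quoted from~\cite{zhengli}\\
Rui and Dahleh~\cite{rui} & OLS variant, strictly stable $A$ &
Gaussian singular value bound on submatrices &
Sub-Gaussian concentration on submatrices\\
\bottomrule
\end{tabular}}
\end{table}

\section{Problem Statement}\label{section:statement}

The setting is that of~\cite{zhengli}. For a horizon $T\ge1$, define
\[
\begin{aligned}
G&=\begin{bmatrix}D&CB&CAB&\cdots&CA^{T-2}B\end{bmatrix}\in\R^{p\times mT},\\
F&=\begin{bmatrix}0&CB_w&CAB_w&\cdots&CA^{T-2}B_w\end{bmatrix}\in\R^{p\times qT}.
\end{aligned}
\]
The matrix $G$ holds the Markov parameters to be estimated, and $F$ describes how
the process noise reaches the output.

\subsection{Data from multiple rollouts}

The system~\eqref{eq:dynamics} is run $N$ times from $x_0=0$, for $t=0,\dots,T-1$.
Each run is called a rollout and is marked by a superscript $(i)$. The inputs and
noises
\[
u_t^{(i)}\sim\mathcal N(0,\sigma_u^2I_m),\qquad
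w_t^{(i)}\sim\mathcal N(0,\sigma_w^2I_q),\qquad
v_t^{(i)}\sim\mathcal N(0,\sigma_v^2I_l)
\]
are mutually independent, and $\sigma_u>0$. Only inputs and outputs are observed.

\subsection{Least-squares estimator}

Arrange the inputs as
\begin{equation}\label{eq:U}
U=\begin{bmatrix}U^{(1)}&\cdots&U^{(N)}\end{bmatrix}\in\R^{mT\times NT},\qquad
U^{(i)}=\begin{bmatrix}
u_0^{(i)}&u_1^{(i)}&\cdots&u_{T-1}^{(i)}\\
0&u_0^{(i)}&\cdots&u_{T-2}^{(i)}\\
\vdots&\vdots&\ddots&\vdots\\
0&0&\cdots&u_0^{(i)}
\end{bmatrix},
\end{equation}
and build $W\in\R^{qT\times NT}$ from the vectors $w_t^{(i)}$ in the same way. Let
$Y\in\R^{p\times NT}$ and $v\in\R^{l\times NT}$ have columns $y_t^{(i)}$ and
$v_t^{(i)}$, ordered by rollout and then by time. Iterating~\eqref{eq:dynamics}
gives $Y=GU+FW+D_vv$.

The last columns of $U^{(1)},\dots,U^{(N)}$ form an $mT\times N$ submatrix $Z$ of
$U$ with i.i.d.\ $\mathcal N(0,\sigma_u^2)$ entries. For $N\ge mT$, the matrix $U$
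therefore has full row rank almost surely. The OLS estimator, which minimizes the
Frobenius norm of $Y-XU$ over $X$, is then $\hat G=YU^\dagger$ with
$U^\dagger=U^\tr(UU^\tr)^{-1}$. Its error is
\begin{equation}\label{eq:error}
\hat G-G=(FW+D_vv)U^\dagger .
\end{equation}

\section{Results on Estimating Markov Parameters}\label{section:bound}

We state the bound in the form that the proof produces, and then check that it
contains the theorem of~\cite{zhengli}.

\subsection{Bound on the least-squares error}

\begin{theorem}\label{theo:main}
Let $0<\delta<1$ and $k=mT+\lfloor\log(1/\delta)\rfloor$. If
$N\ge 6mT+4\log(1/\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\hat G-G\|\le\frac{5}{\sigma_u\sqrt N}
\Big(\sigma_v\|D_v\|\sqrt{l+2k}+\sigma_w\|F\|\sqrt{T(q+2k)}\Big).
\end{equation}
\end{theorem}

As in~\cite{zhengli}, the matrix $A$ enters only through $\|F\|$, so no stability is
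assumed. There are two differences.
\begin{itemize}
\item \textit{Number of rollouts.} The condition on $N$ does not involve the noise
dimensions $q$ and $l$.
\item \textit{Dependence on the horizon.} The term $\log(1/\delta)$ is added to the
dimensions instead of multiplying them, and both noise terms improve by a factor of
at least $\sqrt T$.
\end{itemize}

\begin{corollary}[{Zheng and Li~\cite[Theorem 3.1]{zhengli}}]\label{cor:ZL}
Let $0<\delta<1$ and $N\ge 8mT+4(m+q+l+4)\log(3T/\delta)$. Then with probability at
least $1-\delta$,
\[
\|\hat G-G\|\le\frac{\sigma_vC_1+\sigma_wC_2}{\sigma_u\sqrt N},
\]
where
\[
\begin{aligned}
C_1&=8\|D_v\|\sqrt{2T(T+1)(m+l)\log(27T/\delta)},\\
C_2&=16\|F\|\sqrt{\Big(\frac{T^3}{3}+\frac{T^2}{2}+\frac T6\Big)\,
2(m+q)\log(27T/\delta)}.
\end{aligned}
\]
\end{corollary}

\begin{proof}
The condition on $N$ implies that of Theorem~\ref{theo:main}. With
$\Lambda=\log(27T/\delta)\ge1+\log(1/\delta)$, we have $k\le mT\Lambda$. Hence
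$l+2k\le2T(m+l)\Lambda$ and $T(q+2k)\le2T^2(m+q)\Lambda$. Since $5\le8$ and
$5\le16/\sqrt3$, it follows that
\[
5\|D_v\|\sqrt{l+2k}\le C_1/\sqrt T,\qquad
5\|F\|\sqrt{T(q+2k)}\le C_2/\sqrt T. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

Integrating the chi-square density gives
$\E(\chi_r^2)^s=2^s\,\Gamma(r/2+s)/\Gamma(r/2)$ for $s>-r/2$. For an integer
$k\ge1$, this reads
\begin{equation}\label{eq:chi}
\E(\chi_r^2)^{k}=\prod_{j=0}^{k-1}(r+2j)\le(r+2k)^k,\qquad
\E(\chi_r^2)^{-k}=\prod_{j=1}^{k}\frac1{r-2j}\le\frac1{(r-2k)^k},
\end{equation}
where the second formula requires $r>2k$. We use two consequences
of~\eqref{eq:chi}, proved in Appendix~\ref{appendix:proofs}. The first reduces a
spectral norm to a fixed direction, and the second bounds $U^\dagger$ in that
direction.

\begin{proposition}\label{prop:direction}
For any random matrix $M$ with $d$ columns and any integer $k\ge d$,
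\[
\Lk{M}\le2\sup_{\|b\|=1}\Lk{Mb},
\]
where the supremum is over deterministic unit vectors $b\in\R^d$.
\end{proposition}

\begin{proposition}\label{prop:U}
For any deterministic unit vector $b\in\R^{mT}$ and any integer $k\ge1$ with
$N\ge mT+2k$,
\[
\Lk{U^\dagger b}\le\frac1{\sigma_u\sqrt{N-mT+1-2k}}.
\]
\end{proposition}

Take $k$ as in Theorem~\ref{theo:main}, so that $k\ge mT$, $k\ge\log(1/\delta)$ and
$mT+2k\le N/2$. Fix a unit vector $b$ and put $z=U^\dagger b$. By~\eqref{eq:error}
and Proposition~\ref{prop:U},
\begin{equation}\label{eq:z}
(\hat G-G)b=D_v\,vz+F\,Wz,\qquad \Lk{z}\le\frac{\sqrt2}{\sigma_u\sqrt N}.
\end{equation}

Condition on the inputs. This fixes $z$ and leaves the law of the noise unchanged,
so $vz\sim\mathcal N(0,\sigma_v^2\|z\|^2I_l)$. Let
$W_1,\dots,W_T\in\R^{q\times NT}$ be the block rows of $W$. By the pattern
in~\eqref{eq:U}, each column of $W_j$ is zero or one of the vectors $w_t^{(i)}$, and
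none of these vectors occurs twice in $W_j$. Thus
$W_jz\sim\mathcal N(0,s_j^2I_q)$ with $s_j^2\le\sigma_w^2\|z\|^2$.
Applying~\eqref{eq:chi} and then averaging over the inputs, we get
\begin{equation}\label{eq:noise}
\begin{aligned}
\Lk{vz}^2&\le\sigma_v^2(l+2k)\Lk{z}^2,\\
\Lk{Wz}^2\le\sum_{j=1}^T\Lk{W_jz}^2&\le\sigma_w^2\,T(q+2k)\Lk{z}^2.
\end{aligned}
\end{equation}
The first step in the second line is the triangle inequality in $L_k$ for
$\|Wz\|^2=\sum_j\|W_jz\|^2$. It needs no independence between the block rows.

The bounds~\eqref{eq:z} and~\eqref{eq:noise} hold for every unit vector $b$. The
triangle inequality in $L_{2k}$ and Proposition~\ref{prop:direction} therefore give
\[
\Lk{\hat G-G}\le\frac{2\sqrt2}{\sigma_u\sqrt N}
\Big(\sigma_v\|D_v\|\sqrt{l+2k}+\sigma_w\|F\|\sqrt{T(q+2k)}\Big).
\]
By Markov's inequality for the $2k$-th power, $\|\hat G-G\|$ exceeds
$\sqrt e\,\Lk{\hat G-G}$ with probability at most $e^{-k}\le\delta$. Since
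$2\sqrt{2e}<5$, this proves~\eqref{eq:main}. \qed

\section{Conclusions}\label{section:conclusion}

The multi-rollout error bound of Zheng and Li follows from chi-square moments and
one use of Markov's inequality. Only two features of the Toeplitz data matrices are
needed: the last column of $U^{(i)}$ contains each input of that rollout once, and a
block row of $W$ contains each noise vector at most once. The argument relies on the
Gaussian assumptions of the original theorem. We do not claim that the dependence on
$T$ in~\eqref{eq:main} is optimal, since Proposition~\ref{prop:U} uses only $N$ of
the $NT$ columns of $U$. Using the remaining columns is a natural next step.

\appendix
\section{Proofs of Propositions~\ref{prop:direction} and~\ref{prop:U}}
\label{appendix:proofs}

\subsection{Proof of Proposition~\ref{prop:direction}}

Let $g\sim\mathcal N(0,I_d)$ be independent of $M$. For fixed $M$ with top right
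singular vector $a$, we have $\|Mg\|\ge\|M\|\,|a^\tr g|$ and
$a^\tr g\sim\mathcal N(0,1)$. Conditioning on $M$ for the lower bound, and on $g$
for the upper bound, gives
\[
\E(\chi_1^2)^k\cdot\E\|M\|^{2k}\;\le\;\E\|Mg\|^{2k}\;\le\;
\E(\chi_d^2)^k\cdot\sup_{\|b\|=1}\E\|Mb\|^{2k}.
\]
By~\eqref{eq:chi} and $1\le d\le k$,
\[
\frac{\E(\chi_d^2)^k}{\E(\chi_1^2)^k}
=\prod_{j=0}^{k-1}\frac{d+2j}{1+2j}
\le\prod_{j=0}^{k-1}\frac{d+j}{1+j}
=\binom{d+k-1}{k}\le2^{2k}.
\]
Taking $2k$-th roots finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:U}}

Write $d=mT$, and recall the $d\times N$ Gaussian submatrix $Z$ of $U$. Extend $b$
to a deterministic orthonormal basis $b,b_2,\dots,b_d$ of $\R^d$. The vectors
$Z^\tr b,Z^\tr b_2,\dots,Z^\tr b_d$ are i.i.d.\ $\mathcal N(0,\sigma_u^2I_N)$. Let
$h$ be the projection of the first onto the orthogonal complement of the other
$d-1$. That complement is independent of $Z^\tr b$ and almost surely has dimension
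$N-d+1$, so $\|h\|^2$ has the law of $\sigma_u^2\chi^2_{N-d+1}$.

By construction, $b^\tr Zh=\|h\|^2$ and $b_j^\tr Zh=0$ for $j\ge2$, that is,
$Zh=\|h\|^2b$. Hence $h/\|h\|^2$, padded with zeros at the other columns of $U$,
solves $Uz=b$. Since $U^\dagger b$ is the shortest solution of this equation,
\[
\|U^\dagger b\|\le1/\|h\|.
\]
The second formula in~\eqref{eq:chi}, with $r=N-d+1>2k$, gives the claim. \qed

\end{document}
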